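# GRETA: A Globally Rigorous and Efficient Treatment of Attention in Unfolded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of an Unfolded Graph Neural Network (GNN) is meant to minimize an explicit energy. When the energy is quadratic, it can be minimized in nearly-linear time. Attention replaces the quadratic edge term by a bounded concave penalty. The energy is then non-convex, and the usual layers can stop at $\Omega(\lambda)$ times its minimum, where $\lambda$ is the regularization strength. We determine how close a GNN can come to the global minimum: up to a logarithmic factor, the best possible ratio is $\lambda^{1/6}$. Our algorithm, GRETA, achieves ratio $O(\lambda^{1/6})$ on every graph and in every output dimension. It runs in nearly-linear time when $\lambda$ and the dimension are constant, and it can be implemented by message passing. Conversely, every message passing network, of any depth and width, loses a factor $\Omega(\lambda^{1/6}/\log\lambda)$. Under the Unique Games Conjecture, achieving a ratio below a constant times $\lambda^{1/12}$ is NP-hard. The main tool is a dimension-free rounding method, which adds Gaussian noise to a fractional solution and then denoises it.

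## 1. Introduction

An Unfolded GNN is obtained by running an optimization algorithm on a graph-regularized energy (Yang et al., 2021). The energy explains the model's predictions only to the extent that the forward pass minimizes it. For the quadratic energy this is a linear system, and Yang et al. (2024) use this fact to design HERTA, a training algorithm with a worst-case guarantee. They leave open how to solve the inner problem once *attention* is added.

Attention lets the model ignore spurious edges. It comes from passing each squared edge length through a concave penalty that levels off. The result is the graph version of the weak membrane energy of Blake and Zisserman (1987), a discrete form of the Mumford–Shah (1989) functional. Two difficulties arise.

1. *Poor fixed points.* The usual layers seek a stationary point. Its energy can be $\Omega(\lambda)$ times the minimum. In the worst case this is no better than skipping propagation altogether.
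2. *An unknown limit.* It is not known whether a deeper, wider or differently designed network can do better, or by how much.

We resolve both, up to a factor $\log\lambda$.

**Theorem 1.1** (Informal version of Theorems 5.1, 6.1 and 6.2). *Consider the attention energy (4.1) on a graph with $n$ nodes, $m$ edges and $c$-dimensional outputs.*

1. *GRETA finds an output with energy $O(\lambda^{1/6})$ times the global minimum, in time $\tilde O(m)+n(\lambda\log n)^{O(c)}$. For fixed $\lambda$, the same ratio is achievable in polynomial time for all $c$.*
2. *A message passing network achieves this ratio, and none achieves $o(\lambda^{1/6}/\log\lambda)$.*
3. *Under the Unique Games Conjecture, ratio $o(\lambda^{1/12})$ is NP-hard.*

The ratio does not depend on the size of the graph, its degrees, the dimension, or the range of the features.

GRETA solves a convex relaxation in which each node holds a distribution over outputs. The difficulty is to round these distributions. Taking means turns a rare long jump across an edge into a certain shorter one, which the penalty may charge in full. Taking samples occasionally turns a tiny displacement into a long jump. We interpolate between the two by sampling a *noisy* output and taking its posterior mean. An identity for the heat flow controls both errors, with no dependence on the dimension.

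**Outline.** Section 2 reviews related work, and Sections 3 and 4 give the notation and the problem. Section 5 presents GRETA, and Section 6 presents the lower bounds. Section 7 lists what remains open. Full proofs are in the appendices.

## 2. Related Work

**Unfolded Graph Neural Networks.** TWIRLS (Yang et al., 2021) derives attention from iteratively reweighted least squares applied to a concave penalty. Its guarantee is that the energy decreases. Elastic GNNs (Liu et al., 2021) use convex penalties, and HERTA (Yang et al., 2024) treats the quadratic one. We know of no earlier nontrivial bound against the global minimum for non-convex attention.

**Truncated Energies and Metric Labeling.** For finite label sets, constant-factor approximations are known for the Potts penalty (Kleinberg and Tardos, 2002) and the truncated linear penalty (Gupta and Tardos, 2000). For integer labels and the penalty $\min\{(a-b)^2,M\}$, Chekuri et al. (2005) obtain ratio $O(\sqrt M)$; see also Kumar et al. (2011). This is the closest algorithmic result. It allows arbitrary node costs, but it is one-dimensional, and its ratio diverges as the label grid is refined. We use the same linear programming relaxation with a different rounding. Manokaran et al. (2008) relate integrality gaps for metric labeling to Unique Games hardness.

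**Denoising and Correlated Sampling.** Verdú (2010) expressed the error of a mismatched Gaussian denoiser through relative entropy. We use the standard extension of this identity to other convex divergences. Decomposing a distribution by a noisy observation is the idea behind stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Our sampler is the continuous form of Kleinberg–Tardos rounding (Angel and Spinka, 2019).

**Lower Bounds.** Our instances adapt the length-bounded cut instance of Baier et al. (2010) and the dictatorship test of Lee (2017), in which one type of edge shifts a cyclic label and another preserves it. We also use the connection between relaxations and graph covers (Vontobel, 2013), the color refinement bound for GNNs (Xu et al., 2019), and correlation decay for local algorithms (Backhausz et al., 2015). The hardness proof follows the framework of Khot et al. (2007).

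## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The notation $\tilde O$ hides factors polynomial in $\log n$. Running times count real arithmetic and sampling operations. Define

$$\phi(v)=\min\{\|v\|^2,1\}.$$

The function $\sqrt\phi$ is subadditive, so

$$\phi(v_1+\dots+v_k)\le k\big(\phi(v_1)+\dots+\phi(v_k)\big).\tag{3.1}$$

The kernel $e^{-\|a-b\|^2}$ is positive semidefinite. Its feature map $\Phi$ into a Hilbert space therefore satisfies

$$\phi(a-b)\le\|\Phi(a)-\Phi(b)\|^2\le2\phi(a-b).\tag{3.2}$$

All distributions that we round are finitely supported. For such a distribution $\mu$ on $\mathbb R^c$, let $\sigma_\mu^2=\mathbb E_{\zeta\sim\mu}\|\zeta-\mathbb E\zeta\|^2$. Let $\mathcal W(\mu,\mu')$ be the minimum of $\mathbb E\,\phi(\zeta-\zeta')$ over couplings of $\mu$ and $\mu'$.

Given a noise variance $s$, let $p_\mu$ be the density of $y=\zeta+\sqrt s\,g$, where $\zeta\sim\mu$ and $g$ is an independent standard Gaussian. Let $M_\mu(y)=\mathbb E[\zeta\mid y]$ be the posterior mean. For a positive measure of mass other than one, $p_\mu$ has that same mass, and $M_\mu$ refers to the normalized measure.

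## 4. Problem Setting

The graph has edge weights $w_e\ge0$ and Laplacian $L$. Node $i$ has degree $d_i>0$, which includes its self-loop, so $d_i\ge\sum_{e\ni i}w_e$. For running times and depths we assume $\sum_id_i/\min_id_i\le n^{O(1)}$. This holds for all unweighted graphs.

Each node has an input $f_i\in\mathbb R^c$, produced by any feature network. For $\lambda\ge2$, the *attention energy* of an output $Z=(z_i)$ is

$$E(Z)=\frac1\lambda\sum_id_i\|z_i-f_i\|^2+\sum_{e=ij}w_e\,\rho\big(\|z_i-z_j\|^2\big).\tag{4.1}$$

Let $E^*$ be its minimum. If $\rho(x)=x$, then $\frac\lambda2E$ is the energy used by HERTA, written in the variables $\sqrt{d_i}\,z_i$.

We take $\rho$ to be concave, nondecreasing and bounded, with $\rho(0)=0$ and $0<\rho'(0)<\infty$. Examples are the truncated $\ell_p$ penalty of TWIRLS and the Geman–McClure, Welsch and Tukey penalties. After rescaling the inputs and $\lambda$, we have $\rho'(0)=\sup\rho=1$. Concavity then gives

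$$\rho(1)\min\{x,1\}\le\rho(x)\le\min\{x,1\}.$$

We therefore prove everything for the edge term $\phi(z_i-z_j)$. For other penalties, the ratios change by at most the factor $1/\rho(1)$.

We consider two classes of networks. In both, the update functions are arbitrary and all nodes may use a shared random seed.

- In an **anonymous GNN**, node $i$ starts from $(f_i,d_i)$. Each layer updates a node from its own state, the multiset of its neighbors' states and edge weights, and the multiset of all states (a global readout). Depth and state size are unrestricted.
- A **seeded GNN of depth $T$** has $T$ layers and no global readout. Each node also receives a private random seed, and these are independent and identically distributed.

## 5. Algorithm and Analysis

> **Algorithm 1: GRETA**
>
> **Input:** the graph, inputs $f_i$, and $\lambda$.
>
> 1. Replace the edges by a spectral sparsifier with $L/3\preceq\tilde L\preceq L$, keeping each $d_i$.
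> 2. Compute distributions $\mu_1,\dots,\mu_n$ by Lemma 5.3.
> 3. Set $\tau=2\lambda^{1/6}$, and draw the shared randomness of Algorithm 2.
>
> **Output:** $z_i=\mathsf{Round}_\tau(\mu_i)$ for each node $i$.

> **Algorithm 2: $\mathsf{Round}_\tau(\mu)$, Denoising Rounding**
>
> **Shared randomness:** a variance $s$ uniform in $[\tau^2,2\tau^2]$, and a unit-rate Poisson process of points $(y,h,t)\in\mathbb R^c\times\mathbb R_+\times\mathbb R_+$.
>
> 1. *Sample.* Among points with $h\le p_\mu(y)$, take the one with the least $t$. Call its position $Y_\mu$.
> 2. *Denoise.* Set $u=M_\mu(Y_\mu)$.
> 3. *Stabilize.* Return $S_\mu(u)$, defined in (5.2).

**Theorem 5.1** (Main result). *There is an absolute constant $C$ such that the following hold.*

1. *With probability at least $2/3$, Algorithm 1 returns $Z$ with $E(Z)\le C\lambda^{1/6}E^*$, in time $\tilde O(m)+n(\lambda\log n)^{O(c)}$.*
2. *The same guarantee can be obtained in time $c\cdot n^{O(\log\lambda)}$.*
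3. *Without Step 1, Algorithm 1 is an anonymous GNN with $O(\lambda^6(\log n+c\log\lambda))$ layers, and $\mathbb E\,E(Z)\le C\lambda^{1/6}E^*$.*

### 5.1. Analysis of Standard Attention Layers

Let $U=\sum_{e=ij}w_e\phi(f_i-f_j)$ be the energy of the input itself. Applying (3.1) to $f_i-f_j=(f_i-z_i)+(z_i-z_j)+(z_j-f_j)$ gives

$$U/(3\lambda)\le E^*\le U.\tag{5.1}$$

So doing nothing has ratio $O(\lambda)$.

The standard layers give each edge the attention weight $\rho'(\|z_i-z_j\|^2)$ and descend on the resulting quadratic. Their worst case is of the same order. Take one edge with two self-loops, so $d_1=d_2=2$, and the truncated quadratic penalty.

- If $f=(0,2)$, the input is a fixed point of energy $1$, while $E^*\le4/\lambda$.
- If $f=(0,\lambda)$, the output of the linear model is a fixed point of energy $\lambda^2/(1+\lambda)$, while $E^*\le1$.

Both natural initializations thus lose $\Omega(\lambda)$.

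### 5.2. Key Techniques

**The Relaxation.** For distributions $\boldsymbol\mu=(\mu_i)$, define

$$\mathcal L(\boldsymbol\mu)=\frac1\lambda\sum_id_i\,\mathbb E_{\zeta\sim\mu_i}\|\zeta-f_i\|^2+\sum_{e=ij}w_e\mathcal W(\mu_i,\mu_j).$$

This function is convex and agrees with $E$ on point masses.

**The Origin of the Exponent.** Suppose that the distributions have spread about $\tau$. If an edge jumps with probability $x$, the means of its endpoints can differ by $\tau x$. Rounding to the means then costs $\min\{\tau^2x^2,1\}$, which can be $\tau$ times the fractional cost.

If instead the edge has a tiny displacement $\omega$, correlated samples jump with probability about $\omega/\tau$. The relaxation pays only $\omega^2+\tau^2/\lambda$, so the loss can be $\sqrt\lambda/\tau^2$. The two losses balance at $\tau=\lambda^{1/6}$.

**Stabilization.** When $\mu$ is concentrated at a scale below $\tau$, the output should usually not depend on the sample at all. Let $\operatorname{clip}$ be the projection onto the ball of radius $\tau$ about the origin. With $\zeta\sim\mu$, define

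$$q_\mu(u)=\mathbb E\min\{\|u-\zeta\|/\tau,1\},\qquad \alpha_\mu(u)=\big(\tfrac12-q_\mu(u)\big)_+,$$

$$S_\mu(u)=u+\frac{\mathbb E[\alpha_\mu(\zeta)\operatorname{clip}(\zeta-u)]}{\max\{\mathbb E\,\alpha_\mu(\zeta),\,1/4\}}.\tag{5.2}$$

This map is Lipschitz in both $u$ and $\mu$. When $\mu$ has a dominant cluster, it sends every point near that cluster to the same place.

### 5.3. Denoising Rounding

The next lemma does not involve a graph. It gives a single random map from distributions to points, with constants independent of the dimension.

**Lemma 5.2** (Denoising rounding). *Let $\tau\ge2$ and $R=\mathsf{Round}_\tau$. For all $\mu,\mu'$ and all $f\in\mathbb R^c$,*

$$\mathbb E\|R(\mu)-f\|^2\le18\,\mathbb E_{\zeta\sim\mu}\|\zeta-f\|^2,\tag{5.3}$$

$$\mathbb E\,\phi\big(R(\mu)-R(\mu')\big)=O\!\left(\tau\,\mathcal W(\mu,\mu')+\frac{\sigma_\mu^2+\sigma_{\mu'}^2}{\tau^5}\right).\tag{5.4}$$

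The proof splits a coupling into long jumps and short displacements. For each part, the change in the posterior mean is bounded by the rate at which a suitable divergence decreases as noise is added. Averaging over $s$ turns that rate into a total decrease, which is small. See Appendix B.1.

### 5.4. Main Algorithm

It remains to solve the relaxation, whose label set is infinite.

**Lemma 5.3** (Solving the relaxation). *There is a set $\mathcal N\subset\mathbb R^c$ of size $Q=\lambda^{O(c)}\log n$ such that distributions $\mu_i$ on $f_i+\mathcal N$ with $\mathcal L(\boldsymbol\mu)=O(E^*)$ can be computed by an anonymous GNN. It has $O(\lambda^6\log(nQ))$ layers, each taking time $(m+n)Q^{O(1)}$.*

The set $\mathcal N$ is a net whose resolution is proportional to the distance from the origin. The layers unfold exponentiated gradient descent. See Appendix B.2.

For $\tau=2\lambda^{1/6}$ we have $\tau^{-5}\le\tau/\lambda$. Also $\sigma_{\mu_i}^2\le\mathbb E_{\mu_i}\|\zeta-f_i\|^2$ and $\sum_{e\ni i}w_e\le d_i$. Summing (5.3) over nodes and (5.4) over edges therefore gives

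$$\mathbb E\,E(Z)=O(\lambda^{1/6})\,\mathcal L(\boldsymbol\mu).\tag{5.5}$$

Together with Lemma 5.3, this is the ratio in Theorem 5.1. Appendix B.3 completes the proof.

## 6. Lower Bounds

For the quadratic energy, $\lambda$ affects only the cost of finding the minimum. With attention, it limits the quality of the answer.

**Theorem 6.1** (Optimality among GNNs). *For every sufficiently large $\lambda$ and every $T\ge1$, there is a simple unweighted graph, with one self-loop added per node and with scalar inputs, on which every anonymous GNN and every seeded GNN of depth $T$ has*

$$\mathbb E\,E(Z)=\Omega\big(\lambda^{1/6}/\log\lambda\big)\,E^*.$$

The instance covers a path with heavy edges and a light shortcut over every dyadic interval. Any output that climbs from one end of this path to the other must cut a heavy edge or many shortcuts. In the cover, the shortcuts are rewired so that few need to be cut, and a GNN cannot see the rewiring. The same instance shows that (5.5) is tight up to $\log\lambda$. See Appendix B.4.

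**Theorem 6.2** (Hardness). *Assume the Unique Games Conjecture. There is $c_0>0$ such that, for every sufficiently large fixed $\lambda$, it is NP-hard to approximate $E^*$ within a factor $c_0\lambda^{1/12}$ on weighted graphs with scalar inputs.*

See Appendix B.5. This is our only conditional result.

## 7. Conclusions

The non-convex energy behind attention can be approximately minimized on every graph. The best ratio available to message passing is $\lambda^{1/6}$, up to a logarithmic factor. Our results concern the forward pass, and we make no claim about the outer training problem. GRETA has not been optimized or tested for practical use.

### 7.1. Future Directions

**The Polynomial-Time Threshold.** Under the Unique Games Conjecture, the exponent for general polynomial-time algorithms lies between $1/12$ and $1/6$. Semidefinite programming may improve on message passing.

**Wider Models and Other Penalties.** We do not know how to obtain ratio $O(\lambda^{1/6})$ in time polynomial in $n$, $c$ and $\lambda$ together. The best ratio for unbounded concave penalties is also open.

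---

## A. Mathematical Tools

### A.1. Divergences Along the Heat Flow

**Lemma A.1.** *Let $\mu$ be a distribution and $\kappa$ a nonzero finitely supported positive measure. Put $\pi=p_\kappa/p_\mu$. Let $\Psi(x)$ be $-\log x$ or $e^{-\tau x}$, and let $I(s)=\int p_\mu\Psi(\pi)\,dy$. For $s$ uniform in $[\tau^2,2\tau^2]$,*

$$\mathbb E_s\int p_\mu\,\Psi''(\pi)\,\pi^2\,\|M_\kappa-M_\mu\|^2\,dy\le8\tau^2\big(I(\tau^2)-I(2\tau^2)\big).$$

*Proof.* Both densities solve $\partial_sp=\frac12\Delta p$. The chain rule gives

$$\big(\partial_s-\tfrac12\Delta\big)\big(p_\mu\Psi(\pi)\big)=-\tfrac12p_\mu\Psi''(\pi)\|\nabla\pi\|^2.$$

The densities are finite Gaussian mixtures, so every term has Gaussian decay and the Laplacian integrates to zero. Since $\nabla\log p_\mu=(M_\mu-y)/s$, we have $\nabla\pi=\pi(M_\kappa-M_\mu)/s$. The integral in the statement therefore equals $-2s^2I'(s)$. It is nonnegative, so it is at most $-8\tau^4I'(s)$. Now average over $s$. ∎

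### A.2. Correlated Sampling

**Lemma A.2.** *Fix $s$, and write $p,p',Y,Y'$ for $p_\mu,p_{\mu'},Y_\mu,Y_{\mu'}$. Then $Y$ has density $p$, and $\Pr[Y\ne Y']\le\int|p-p'|$. For every measurable set $A$,*

$$\Pr[Y\in A,\ Y\ne Y']\le4\sqrt{\Pr[Y\in A]}\;\big\|\sqrt p-\sqrt{p'}\big\|_{L^2}.$$

*Proof.* The earliest point in a region of finite volume is uniform in that region. This gives the law of $Y$.

Now consider the earliest point under $\max\{p,p'\}$, a region of volume at least one. If it lies under both densities, then $Y=Y'$, which gives the second claim. If it lies only under $p$, its position is $Y$. If it lies only under $p'$, then $Y$ comes from the later points and still has density $p$. Hence

$$\Pr[Y\in A,\ Y\ne Y']\le\int_A(p-p')_++\Pr[Y\in A]\int(p'-p)_+.$$

Apply $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$, its symmetric version, and Cauchy–Schwarz. ∎

We will also use the standard inequality $\|\sqrt p-\sqrt{p'}\|_{L^2}^2\le\mathrm{KL}(p\,\|\,p')$.

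### A.3. Unique Games and Noise Stability

A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies $uv$ if $\ell(u)=\pi_{uv}(\ell(v))$. The value of the game is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture (Khot, 2002) states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

For $g:\mathbb Z_b^R\to[0,1]$, let $\mathrm{Inf}_j^{\le k}(g)$ be the Fourier weight on characters that involve coordinate $j$ and at most $k$ coordinates in all. It is convex in $g$, and its sum over $j$ is at most $k$. Let $x$ be uniform, and obtain $y$ by resampling each coordinate with probability $\epsilon$.

**Lemma A.3** (Mossel et al., 2010, Theorem 4.4). *For all $b\ge2$ and $\epsilon,\delta\in(0,1)$ there are $k,\iota>0$, independent of $R$, such that the following holds. If $g$ has mean $\beta$ and $\mathrm{Inf}_j^{\le k}(g)\le\iota$ for all $j$, then*

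$$\mathbb E[g(x)(1-g(y))]\ge\Pr[\xi>a\ge\xi']-\delta.$$

*Here $\xi,\xi'$ are standard Gaussians with correlation $1-\epsilon$, and $\Pr[\xi>a]=\beta$.*

The Gaussian probability is at least $c_1\sqrt\epsilon\min\{\beta,1-\beta\}$ for an absolute constant $c_1\in(0,1)$. To see this, assume $a\ge0$ by symmetry. Given $\xi>a$, we have $\xi\le a+\sqrt\epsilon$ with probability $\Omega(\sqrt\epsilon)$. Given any such $\xi$, we have $\xi'\le\xi-\sqrt\epsilon$ with constant probability.

## B. Proof of Theoretical Results

### B.1. Proof of Lemma 5.2

Call a point $u$ *settled* for $\mu$ if $q_\mu(u)\le1/8$.

**Lemma B.1** (Stabilization). *Couple $\zeta\sim\mu$ with $\zeta'\sim\mu'$, and put $D=\mathbb E\min\{\|\zeta-\zeta'\|,\tau\}$.*

*(a) For all $u,u'$, we have $\|S_\mu(u)-S_{\mu'}(u')\|\le3\|u-u'\|+28D$.*

*(b) If $u$ is settled for $\mu$ and $u'$ is settled for $\mu'$, then $\phi(S_\mu(u)-S_{\mu'}(u'))\le(28D)^2$.*

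*(c) For every $s$, the point $u=M_\mu(Y_\mu)$ is unsettled with probability at most $128\sigma_\mu^2/\tau^2$. Moreover, $\mathbb E\|S_\mu(u)-u\|^2\le8\sigma_\mu^2$.*

*Proof.* The function $\delta(a,b)=\min\{\|a-b\|/\tau,1\}$ is a metric.

(a) The triangle inequality gives $|q_\mu(a)-q_{\mu'}(a')|\le\delta(a,a')+D/\tau$. Thus $\mathbb E|\alpha_\mu(\zeta)-\alpha_{\mu'}(\zeta')|\le2D/\tau$. The two denominators in (5.2) are at least $1/4$ and differ by at most $2D/\tau$.

Each numerator has norm at most $\tau/2$. Since $\operatorname{clip}$ is 1-Lipschitz and bounded by $\tau$, the numerators differ by at most

$$\tau\cdot\frac{2D}\tau+\frac12\big(\|u-u'\|+2D\big)=3D+\frac12\|u-u'\|.$$

So the fractions differ by at most $12D+2\|u-u'\|+16D$.

(b) If $u$ is settled, then $\mathbb E\,q_\mu(\zeta)\le2q_\mu(u)\le1/4$. Hence $\mathbb E\,\alpha_\mu(\zeta)\ge1/4$.

If $q_\mu(v)<1/2$ and $\alpha_\mu(\zeta)>0$, then $\delta(v,\zeta)\le q_\mu(v)+q_\mu(\zeta)<1$, so no clipping occurs. It follows that on $\{q_\mu<1/2\}$, the map $S_\mu$ equals the constant $\mathbb E[\alpha_\mu(\zeta)\zeta]/\mathbb E\,\alpha_\mu(\zeta)$. The same holds for $\mu'$.

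If $D\le\tau/4$, then $q_{\mu'}(u)\le3/8$. So $S_{\mu'}(u')=S_{\mu'}(u)$, and (a) applies with equal points. If $D>\tau/4$, the claim follows from $\phi\le1$.

(c) The posterior mean $u$ has the same mean as $\mu$, and variance at most $\sigma_\mu^2$. For an independent $\zeta\sim\mu$, this gives $\mathbb E\|u-\zeta\|^2\le2\sigma_\mu^2$. The first claim follows from $q_\mu(u)\le\mathbb E_\zeta\|u-\zeta\|/\tau$ and Markov's inequality for $q_\mu(u)^2$. The second follows from $\|S_\mu(u)-u\|\le2\,\mathbb E_\zeta\|u-\zeta\|$. ∎

By Jensen's inequality, $\mathbb E\|M_\mu(Y_\mu)-f\|^2\le\mathbb E\|\zeta-f\|^2$. Part (c) then bounds $\mathbb E\|R(\mu)-f\|^2$ by $2\,\mathbb E\|\zeta-f\|^2+16\sigma_\mu^2$. This proves (5.3).

For (5.4), we treat the two kinds of movement separately.

**Lemma B.2** (Rare jumps). *If $\mu=(1-x)\nu+\kappa$, where $\nu$ is a distribution and $\kappa$ is a positive measure of mass $x<1$, then $\mathbb E\,\phi(R(\mu)-R(\nu))=O(\tau x)$.*

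*Proof.* Assume $x>0$ and let $\pi=p_\kappa/p_\mu$. Then $\int p_\mu\pi=x$, and

$$(1-\pi)(M_\mu-M_\nu)=\pi(M_\kappa-M_\mu).$$

Apply Lemma A.1 with $\Psi(\pi)=e^{-\tau\pi}$. Here $1-\tau x\le I\le1$. Where $\pi\le1/\tau$, we have $\Psi''\ge\tau^2/e$ and $1-\pi\ge1/2$. Therefore

$$\mathbb E_s\int_{\pi\le1/\tau}p_\mu\|M_\mu-M_\nu\|^2\le32e\,\tau x.$$

The remaining region has $p_\mu$-mass at most $\tau x$, by Markov's inequality. Hence

$$\mathbb E\,\phi\big(M_\mu(Y_\mu)-M_\nu(Y_\mu)\big)=O(\tau x).$$

The distributions $\mu$ and $\nu$ can be coupled to agree with probability at least $1-x$. This gives $D\le\tau x$ in Lemma B.1, and $\Pr[Y_\mu\ne Y_\nu]\le2x$ by Lemma A.2. When the samples agree, Lemma B.1(a) bounds $\phi(R(\mu)-R(\nu))$ by a constant times

$$\phi\big(M_\mu(Y_\mu)-M_\nu(Y_\mu)\big)+\min\{D^2,1\}.$$

Finally, $\min\{D^2,1\}\le D\le\tau x$. ∎

**Lemma B.3** (Short displacements). *If $\nu$ and $\nu'$ have a coupling with $\mathbb E\|\zeta-\zeta'\|^2=\omega^2$, then*

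$$\mathbb E\,\phi(R(\nu)-R(\nu'))=O\big(\omega^2+\omega(\sigma_\nu+\sigma_{\nu'})/\tau^2\big).$$

*Proof.* Joint convexity of relative entropy gives $\mathrm{KL}(p_\nu\,\|\,p_{\nu'})\le\omega^2/(2\tau^2)$ for all $s\ge\tau^2$. Lemma A.1 with $\Psi=-\log$ then gives

$$\mathbb E\|M_\nu(Y_\nu)-M_{\nu'}(Y_\nu)\|^2\le4\omega^2.$$

Also $D\le\omega$. There are three cases.

- If $Y_\nu=Y_{\nu'}$, Lemma B.1(a) shows that the expected contribution is $O(\omega^2)$.
- If the samples differ and both posterior means are settled, Lemma B.1(b) gives $O(\omega^2)$.
- Otherwise the samples differ and a posterior mean is unsettled. By Lemmas A.2 and B.1(c), this has probability $O\big(\frac\omega\tau\cdot\frac{\sigma_\nu+\sigma_{\nu'}}\tau\big)$, and $\phi\le1$. ∎

*Proof of (5.4).* Take an optimal coupling of $\mu$ and $\mu'$, with cost $\mathcal W$. Let $x=\Pr[\|\zeta-\zeta'\|>1]$, so $x\le\mathcal W$. If $x\ge1/2$, the claim follows from $\phi\le1$.

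Otherwise let $\nu,\nu'$ be the marginals conditioned on $\|\zeta-\zeta'\|\le1$. The conditioned coupling has $\omega^2\le2\mathcal W$. Also $\sigma_\nu^2\le2\sigma_\mu^2$ and $\sigma_{\nu'}^2\le2\sigma_{\mu'}^2$.

Apply (3.1) along $R(\mu),R(\nu),R(\nu'),R(\mu')$. Use Lemma B.2 for the outer steps and Lemma B.3 for the middle one. The total is

$$O\big(\tau x+\omega^2+\omega(\sigma_\mu+\sigma_{\mu'})/\tau^2\big).$$

The inequality $2\omega\sigma/\tau^2\le\tau\omega^2+\sigma^2/\tau^5$ completes the proof. ∎

### B.2. Proof of Lemma 5.3

If $U=0$, the input is optimal. Assume $U>0$.

**Discretization.** Write a minimizer of $E$ as $z_i=f_i+r_i$. Then $\|r_i\|^2\le\lambda U/\min_jd_j$. Put $\varrho^2=U/(\lambda\sum_jd_j)$.

Let $\mathcal N$ contain $0$ and, for $l=0,1,\dots,O(\log(\lambda n))$, the grid of spacing $2^l\varrho/\sqrt{c\lambda}$ inside the ball of radius $2^{l+1}\varrho$. By a volume bound, each grid has $\lambda^{O(c)}$ points. Every $r_i$ has a point $a_i\in\mathcal N$ with $\|a_i-r_i\|^2\le\|r_i\|^2/\lambda+\varrho^2$. By (3.1) and (5.1),

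$$E\big((f_i+a_i)_i\big)\le3E^*+4\sum_id_i\|a_i-r_i\|^2\le3E^*+4(E^*+U/\lambda)\le19E^*.\tag{B.1}$$

**A Lipschitz Edge Cost.** For $e=ij$ and $a,b\in\mathcal N$, put

$$k_e(a,b)=\phi(f_i-f_j+a-b),\qquad N=\max\{\phi(f_i-f_j),\|a\|^2,\|b\|^2\}.$$

Let $\hat a=a$ if $\|a\|^2\ge N/\lambda$, and $\hat a=0$ otherwise. Define $\hat b$ in the same way, and set $\hat k_e(a,b)=k_e(\hat a,\hat b)$.

The square roots of $k_e$ and $\hat k_e$ differ by at most $2\sqrt{N/\lambda}$. By (3.1), $N\le3(k_e+\|a\|^2+\|b\|^2)$, and the same holds with $\hat k_e$. Consequently

$$k_e\le26\Big(\hat k_e+\frac{\|a\|^2+\|b\|^2}\lambda\Big),\tag{B.2}$$

and likewise with $k_e$ and $\hat k_e$ exchanged. Moreover,

$$|\hat k_e(a,b)-\hat k_e(0,b)|\le9\lambda\|a\|^2,\tag{B.3}$$

and symmetrically in $b$. Indeed, if $\|a\|^2<N/\lambda$, replacing $a$ by $0$ changes neither $N$ nor $\hat k_e$. Otherwise both costs lie in $[0,9N]$, and $N\le\lambda\|a\|^2$.

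**A Penalized Objective.** For $\xi\in\mathbb R^{\mathcal N}$, define the seminorm $|\xi|=\sum_a\|a\|^2|\xi(a)|$. Let

$$h_e(\xi,\xi')=\min_\gamma\Big\{\mathbb E_\gamma\hat k_e+9\lambda|\gamma_1-\xi|+9\lambda|\gamma_2-\xi'|\Big\},$$

where $\gamma$ ranges over distributions on $\mathcal N^2$, with marginals $\gamma_1,\gamma_2$. This function is convex and $9\lambda$-Lipschitz in each argument. Set

$$\mathcal H(\boldsymbol\xi)=\frac1\lambda\sum_id_i|\xi_i|+\sum_{e=ij}w_eh_e(\xi_i,\xi_j).$$

At the point masses on the $a_i$, (B.1) and (B.2) show that $\mathcal H=O(E^*)$, and that its first term is at most $19U$.

Conversely, given $\boldsymbol\xi$, let $\mu_i$ be a distribution on $\mathcal N$ closest to $\xi_i$ in the seminorm. Comparing with the point mass at $0$ gives $|\mu_i|\le2|\xi_i|$. For an optimal $\gamma$ on the edge $ij$, we have $|\mu_i-\gamma_1|\le2|\xi_i-\gamma_1|$, and similarly at $j$.

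Move the excess mass in each coordinate of $\gamma$ until its marginals are $\mu_i$ and $\mu_j$. By (B.3), the resulting coupling has $\mathbb E\,\hat k_e\le2h_e(\xi_i,\xi_j)$. After translating each $\mu_i$ by $f_i$, inequality (B.2) gives $\mathcal L(\boldsymbol\mu)=O(\mathcal H(\boldsymbol\xi))$.

**Optimization.** Use the variables $x_{i,a}=d_i\|a\|^2\xi_i(a)/\lambda$ for $a\ne0$. In these variables, $\mathcal H$ is $10\lambda^2$-Lipschitz in $\ell_1$. We minimize it over $x\ge0$ with $\sum x_{i,a}\le19U$, which is a simplex after adding a slack variable.

For a convex function that is $\Lambda$-Lipschitz in $\ell_1$, on a simplex of mass $B$ with $J$ coordinates, $K$ steps of exponentiated gradient descent give error $O(\Lambda B\sqrt{\log J/K})$ (Beck and Teboulle, 2003). Thus $K=O(\lambda^6\log(nQ))$ steps give error $U/\lambda\le3E^*$.

Evaluating $h_e$ is a minimum-cost flow problem on $O(Q)$ nodes, and its dual gives a subgradient. Averaging the subgradients obtained from the two orientations of the edge makes the choice symmetric. Each step then sums messages over neighbors, updates each node multiplicatively, and normalizes by a global sum. The quantities defining $\mathcal N$ are also global readouts. The computation is therefore an anonymous GNN. ∎

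### B.3. Proof of Theorem 5.1

Part 3 follows from Lemma 5.3 and (5.5), because rounding uses only a node's own distribution and the shared randomness.

**Part 1.** A sparsifier with $O(n\log n)$ edges and $L/3\preceq\tilde L\preceq L$ can be computed in time $\tilde O(m)$ with high probability (Spielman and Srivastava, 2011). Its weighted degrees are at most $d_i$. Apply the spectral inequalities to each coordinate of $\Phi(z_i)$. By (3.2), the sparsified energy $\tilde E$ satisfies $E/6\le\tilde E\le2E$ for all $Z$. Lemma 5.3, (5.5) and Markov's inequality now give the ratio with probability at least $0.9$.

It remains to simulate the Poisson process. Tile $\mathbb R^c$ by cubes of side $\sqrt s$. Only heights $h\le(2\pi s)^{-c/2}$ matter, so relevant points arrive in each cube at rate at most one.

With probability $0.99$, every node selects a point that arrives by time $O(\log n)$ and lies within $O(\sqrt{s(c+\log n)})$ of the node's support. We generate only these cubes, up to that time, and store them for reuse. Each support point needs $(2+(\log n)/c)^{O(c)}$ cubes. With probability at least $2/3$ overall, the ratio holds and the total time is

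$$\tilde O(m)+n\,\lambda^{O(c)}\,\big(2+(\log n)/c\big)^{O(c)}\log^{O(1)}n.\tag{B.4}$$

**Part 2.** Fix a minimizer $Z^*$. By the Johnson–Lindenstrauss lemma, a scaled Gaussian map $\Pi$ into dimension $O(\log n)$ multiplies all distances among the points $f_i,z_i^*$ by factors in $[1,2]$, with probability $0.99$. The projected instance then has minimum at most $4E^*$. Solve it by Algorithm 1 to obtain $Z'$. By (B.4), this takes time $n^{O(\log\lambda)}$.

Let $\mathcal K$ be the set of edges with $\|z_i'-z_j'\|\le1$. Return the minimizer of the quadratic

$$E_{\mathcal K}(Z)=\frac1\lambda\sum_id_i\|z_i-f_i\|^2+\sum_{e=ij\in\mathcal K}w_e\|z_i-z_j\|^2+\sum_{e\notin\mathcal K}w_e,$$

which is an upper bound on $E(Z)$.

The map $\Pi f_i\mapsto f_i$ is 1-Lipschitz. By Kirszbraun's theorem, it extends to a 1-Lipschitz map on the whole projected space. Applying the extension to $Z'$ shows that $\min E_{\mathcal K}$ is at most the projected energy of $Z'$. ∎

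### B.4. Proof of Theorem 6.1

Let $K\ge8$ be a power of two with $\lambda^{1/6}/2<K\le\lambda^{1/6}$, and let $N=K^3$.

**The Base Graph.** The multigraph $\mathcal B$ has nodes $0,\dots,2N$. Consecutive nodes are joined by $K$ parallel *path edges*. The endpoints of every dyadic interval of length at least two are joined by one *shortcut*.

Let $b_t$ be the degree of node $t$ so far. Add $\ell_t=128b_t$ loops at $t$, and increase $\ell_0$ and $\ell_{2N}$ by $\lceil\lambda\rceil$. Put $d_t=b_t+2\ell_t+1$. The input is $K$ at node $2N$ and zero elsewhere.

We claim that

$$E_{\mathcal B}(z)\ge K/4\quad\text{for every }z.\tag{B.5}$$

If an end node is at least $K/4$ from its input, it pays at least $K^2/16$. If two consecutive values differ by at least one, their path edges pay $K$. Assume that neither happens, so $z_{2N}-z_0\ge K/2$.

Call a dyadic interval *steep* if its endpoint values differ by at least one. Let $B$ be the number of intervals that are steep and have only steep ancestors. The root is one of them, and no unit interval is. Their $B+1$ remaining children partition $[0,2N]$ and are not steep. Hence $B+1>K/2$. Each steep interval pays one on its shortcut, which proves (B.5).

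**A Cover of Low Energy.** Replace node $t$ by the nodes $(t,x)$, for $x\in\{0,\dots,N-1\}$. Path edges and loops preserve $x$. A shortcut of length $k$ joins $(t,x)$ to $(t+k,\ x+k\bmod N)$. Assign

$$z(t,x)=\min\{K,\max\{0,K(t-x)/N\}\}.$$

We compute the energy per sheet, that is, divided by $N$.

- The end nodes equal their inputs. The other nodes pay $O(KN\cdot K^2/\lambda)=O(1)$ in total.
- Path edges pay at most $2NK(K/N)^2=2$, and loops pay nothing.
- A shortcut pays only if $x$ wraps around. Those of length $k$ pay at most $(2N/k)(k/N)=2$.

The total is $O(\log K)$.

Let $\mathcal G$ be a further finite cover with girth greater than $8T$. Such a cover exists by repeated two-fold lifts. Indeed, a random two-fold lift preserves the expected number of shortest cycles, and the trivial lift doubles it, so some lift reduces it.

The graph $\mathcal G$ is simple. After adding one self-loop per node, each node over $t$ has degree $d_t$. Lifting the assignment above shows that $E^*=O(\log K)$ per sheet.

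**Anonymous GNNs.** By induction on the layers, all nodes over the same $t$ have the same state. By (B.5), the output has energy at least $K/4$ per sheet.

**Seeded GNNs.** Condition on the shared seed. Nodes over the same $t$ have isomorphic neighborhoods of radius $T$, so their outputs have a common law $\nu_t$. Outputs at distance greater than $2T$ are independent. For a node $u$ over $t$, put

$$X_u=\Phi(z_u)-\mathbb E\,\Phi(z_u),\qquad v_t=\mathbb E\|X_u\|^2.$$

The lifted loops form a regular graph of degree at least $256$ on the nodes over $t$. Let $u_0,u_1,\dots$ be a stationary random walk on it. If $v_t>0$, the numbers $r_j=\mathbb E\langle X_{u_0},X_{u_j}\rangle/v_t$ are the moments of a probability measure on $[-1,1]$, by the spectral theorem. Thus $r_1^{4T}\le r_{4T}$.

By the girth condition, $u_{4T}$ can be within distance $2T$ of $u_0$ only if at least $T$ steps move toward $u_0$. This has probability at most $2^{4T}256^{-T}=2^{-4T}$. Therefore $r_{4T}\le2^{-4T}$, and $r_1\le1/2$. By (3.2), the lifted loops pay at least $\ell_tv_t/2\ge b_tv_t$ per sheet in expectation. This bound is trivial when $v_t=0$.

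Now draw independent values $\zeta_t\sim\nu_t$. For an edge $uu'$ over distinct nodes $t,t'$, (3.2) and Jensen's inequality give

$$\mathbb E\,\phi(\zeta_t-\zeta_{t'})\le v_t+v_{t'}+\|\mathbb E\,\Phi(z_u)-\mathbb E\,\Phi(z_{u'})\|^2\le v_t+v_{t'}+2\,\mathbb E\,\phi(z_u-z_{u'}).$$

Summed over the edges of $\mathcal B$, the variance terms total $\sum_tb_tv_t$, which the lifted loops pay for. The node terms agree in expectation. So $\mathbb E\,E_{\mathcal B}(\zeta)$ is at most twice the network's expected energy per sheet. By (B.5), the latter is at least $K/8$. ∎

### B.5. Proof of Theorem 6.2

Let $b=\lfloor\lambda^{1/6}\rfloor$ and $\epsilon=\delta=b^{-4}$. Take $k,\iota$ from Lemma A.3, and take a unique game with $\gamma<\min\{\epsilon,\delta\iota^2/(4k)\}$.

Below, $(u,v)$ is a random edge of the game and $v'$ is an independent random neighbor of $u$. The pair $x,y\in\mathbb Z_b^R$ is as in Appendix A.3. Write $(x\circ\pi)_j=x_{\pi(j)}$.

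**The Instance.** The main nodes are $(t,v,x)$, for $0\le t\le2b$. For each $t<2b$, add three kinds of edges.

1. *Shift edges* join $(t,v,x)$ to $(t+1,v,x+\mathbf 1)$, with weight $\Pr[v,x]$.
2. *Wires* join $(t,v,x)$ to $(t+1,v,x)$. A wire is a new path of $b^2$ edges, each of weight $b\Pr[v,x]$.
3. *Noise edges* join $(t,v,x\circ\pi_{uv})$ to $(t,v',y\circ\pi_{uv'})$. They are weighted in proportion to their probability, with total weight $b^3$.

Each $d_i$ is the weighted degree, increased by $\lambda\Pr[v,x]$ for nodes in layers $0$ and $2b$. The input is $b$ on layer $2b$ and zero elsewhere. For fixed $\lambda$, the instance has polynomial size.

**Completeness.** Let $\ell$ satisfy a $1-\gamma$ fraction of the edges. Identify $\mathbb Z_b$ with $\{0,\dots,b-1\}$, and set

$$z(t,v,x)=\min\{b,\max\{0,t-x_{\ell(v)}\}\}.$$

Interpolate linearly along the wires. In each layer, the shift edges pay at most $1/b$, the wires at most $1/b$, and the noise edges at most $b^3(2\gamma+\epsilon)\le3/b$. The end layers equal their inputs. All other nodes have total degree $O(b^4)$, so they pay $O(b^6/\lambda)$. Hence $E^*=O(1)$.

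**Soundness.** Suppose that the game has value at most $\gamma$, and let $z$ be a minimizer. Clipping to $[0,b]$ does not increase the energy, so assume that all values lie in this interval. Let $P_t$ and $N_t$ be the energies of the wires and the noise edges of layer $t$.

*Step 1: level sets expand.* Fix $t<2b$ and $\theta\in[0,b]$. Define

$$g_v(x)=\mathbf 1\{z(t,v,x)>\theta\},\qquad g_u(x)=\mathbb E_{v\mid u}\,g_v(x\circ\pi_{uv}).$$

We claim that, with probability at least $1-\delta$ over $u$, all influences $\mathrm{Inf}^{\le k}_j(g_u)$ are at most $\iota$.

If not, label each exceptional $u$ by a coordinate $j$ of larger influence. By convexity, at least an $\iota/2$ fraction of its neighbors have influence at least $\iota/2$ at $\pi_{uv}^{-1}(j)$. Each $v$ has at most $2k/\iota$ such coordinates. Labeling $v$ by a random one satisfies at least a $\delta\iota^2/(4k)$ fraction of the edges in expectation. This exceeds $\gamma$, a contradiction.

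Let $z,z'$ be the values at the ends of a random noise edge in layer $t$, and let $\beta=\Pr[z>\theta\mid u]$. Lemma A.3 gives

$$\mathbb E_u\Big(c_1b^{-2}\min\{\beta,1-\beta\}-\Pr[z>\theta\ge z'\mid u]\Big)_+\le2\delta.\tag{B.6}$$

*Step 2: values concentrate.* Let $m_u$ be a median of $z$ given $u$. Put

$$V_t=\mathbb E(z-m_u)^2,\qquad h(z)=(z-m_u)|z-m_u|.$$

Multiply the quantity inside (B.6) by $2|\theta-m_u|\le2b$, and integrate over $\theta\in[0,b]$. This gives

$$c_1b^{-2}V_t\le\mathbb E|h(z)-h(z')|+4b^2\delta.$$

The difference $|h(z)-h(z')|$ is at most $b^2$. It is also at most $|z-z'|\,(|z-m_u|+|z'-m_u|)$. Use the first bound when $|z-z'|>1$, and the second with Cauchy–Schwarz otherwise. With $\eta=\mathbb E\,\phi(z-z')=N_t/b^3$, we obtain

$$c_1b^{-2}V_t\le b^2\eta+2\sqrt{\eta V_t}+4b^2\delta.$$

Therefore $V_t=O(b^4\eta+1)=O(bN_t+1)$.

*Step 3: climbing is expensive.* Let $\Delta_t=z(t+1,v,x+\mathbf 1)-z(t,v,x)$.

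Consider a wire whose ends differ by $D\le b$. The sum of $\phi$ along it is at least $\min\{D^2/b^2,1\}=D^2/b^2$. So the mean squared difference across the wires of layer $t$ is at most $bP_t$.

Given $u$, both $z(t,v,x)$ and $z(t,v,x+\mathbf 1)$ have the same law as $z$ in Step 2. Hence $\mathbb E\,\Delta_t^2\le2bP_t+8V_t$, and

$$\sum_t\big(1+\mathbb E\,\Delta_t^2\big)=O\big(b(E^*+1)\big).$$

The mean value in each end layer is within $\sqrt{E^*}$ of its input. Since shifting preserves the uniform distribution, $\sum_t\mathbb E\,\Delta_t\ge b-2\sqrt{E^*}$.

Finally, $|\Delta|\le\sqrt{\phi(\Delta)(1+\Delta^2)}$, and the shift edges give $\sum_t\mathbb E\,\phi(\Delta_t)\le E^*$. By Cauchy–Schwarz,

$$b-2\sqrt{E^*}\le O\Big(\sqrt{b\,E^*(E^*+1)}\Big).$$

Thus $E^*=\Omega(\sqrt b)=\Omega(\lambda^{1/12})$. Comparing with completeness proves the theorem. ∎
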